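# Tnum Arithmetic Without Carries: A Short Proof of Soundness and Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Linux kernel checks BPF programs with a static analyzer that represents partly known machine words as tristate numbers, or tnums. Vishwanathan, Shachnai, Narayana, and Nagarakatte proved that the kernel's tnum addition and subtraction are sound and optimal for well-formed operands of every bitwidth. Their proof, like a later machine-checked proof for addition, analyzes carry bits. This paper gives one short proof for both operators, with no induction, adder equations, or carry sequences. Once the operands are truncated above the bit of interest, soundness follows from ordinary interval arithmetic. We then use one algebraic identity to prove, in the same generality, the soundness of their multiplication algorithm and of the older kernel multiplication, which they verified only up to 8 bits.

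**Index Terms:** Abstract interpretation, Tristate numbers, Known bits, Interval arithmetic, eBPF

## I. Introduction

Compilers and sandboxes often need facts about the individual bits of a variable, for instance to show that an address is aligned or within bounds. The BPF analyzer in Linux obtains such facts by abstract interpretation [3] over *tnums* [4]. A tnum is a word whose digits are 0, 1, or unknown ($\mu$). Since the analyzer decides which user programs may run in the kernel, its arithmetic deserves a proof that is easy to check.

The kernel adds two tnums with a constant number of word operations. It computes the smallest and the largest possible sum. It then marks a position as unknown if those sums disagree there, or if an operand is unknown there. Subtraction works in the same way. Vishwanathan et al. [1] proved that this rule is *sound* (it covers every possible result) and *optimal* (no smaller tnum does).

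Soundness is the harder half: why should a bit on which two sums agree be shared by exponentially many others? The answer in [1] takes two inductions over carry sequences and two further lemmas, and the development is repeated for subtraction. Edamana et al. [2] recently simplified the optimality half for addition, but their soundness proof remains an extensive case analysis.

The contribution of this paper is a direct answer (§III-A). Bit $k$ of an integer is constant on blocks of length $2^k$ and alternates from one block to the next. If both operands are known at position $k$ and we clear their higher positions, all results lie in two adjacent blocks. So if the smallest and largest results agree at bit $k$, they lie in the same block, and so does everything between them.

This proves the addition theorem [1, Theorem 6] and its counterpart for subtraction, for all well-formed operands and all bitwidths, including overflow. We also give a short proof of the multiplication theorem [1, Theorem 10], which covers the kernel's earlier multiplication as well (§III-B). Our proofs rely on no cited result.

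## II. Background

This section fixes the notation and states what must be proved.

### A. Primer on Bits and Blocks

A *word* is an integer in $[0,2^n)$, where $n\ge1$, and machine arithmetic is arithmetic modulo $2^n$. We write $\&$, $\mid$, $\oplus$, $\sim$, and $\ll$ for and, or, exclusive-or, complement, and left shift on words. Bit $k$ of any integer $x$, negative or not, is

$$x[k]\triangleq\lfloor x/2^k\rfloor \bmod 2 .$$

Adding $\pm2^k$ to $x$ flips $x[k]$, and adding a multiple of $2^{k+1}$ preserves it. In particular, reduction modulo $2^n$ preserves every bit $k<n$. **We may therefore read the bits of a machine sum or difference from the exact integer result.**

For a fixed $k$, the *blocks* are the integer intervals

$$B_j\triangleq[\,j2^k,\ (j+1)2^k\,),\qquad j\in\mathbb Z .$$

By definition, $x[k]=j \bmod 2$ for every $x\in B_j$.

### B. The Tnum Domain

***Representation.*** A tnum $P$ consists of $n$ *trits* $P[k]\in\{0,1,\mu\}$. It is stored as a pair of words $(P.v,P.m)$, which mark the positions of its 1s and its $\mu$s respectively. Such a pair is *well-formed*, meaning that $P.v\mathbin{\&}P.m=0$.

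The concretization $\gamma(P)$ is the set of words obtained by replacing each $\mu$ independently with 0 or 1. Its least and greatest members are

$$P_{\min}=P.v,\qquad P_{\max}=P.v+P.m .$$

As in the proofs of [1], operands are well-formed throughout. An ill-formed pair denotes the empty set, for which soundness is vacuous and optimality is not claimed.

***Soundness and optimality.*** For a nonempty set $S$ of words, the tnum $\alpha(S)$ has $\mu$ at each position where members of $S$ disagree, and their common bit elsewhere. Thus $S\subseteq\gamma(\alpha(S))$. Any tnum covering $S$ must allow every bit value that occurs at each position, so $\alpha(S)$ is the smallest such tnum.

Let $\star$ be a concrete operator, and put

$$S=\{(p\star q)\bmod 2^n : p\in\gamma(P),\ q\in\gamma(Q)\}.$$

An abstract operator with output $R$ is *sound* if $S\subseteq\gamma(R)$ for all $P,Q$. It is *sound and optimal* if $R=\alpha(S)$ for all $P,Q$.

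## III. Soundness and Optimality of Tnum Arithmetic via Intervals

We treat addition and subtraction together, and then derive the soundness of multiplication from that of addition.

### A. Soundness and Optimality of Tnum Addition and Subtraction

```
def tnum_add(P, Q):            def tnum_sub(P, Q):
  w := P.v + Q.v                 w := P.v - Q.v
  L := w                         L := w - Q.m
  U := w + (P.m + Q.m)           U := w + P.m
  η := (L ⊕ U) | P.m | Q.m       η := (L ⊕ U) | P.m | Q.m
  return (w & ~η, η)             return (w & ~η, η)
```
*Listing 1: The kernel's operators [1], [4], with variables renamed to show their common form.*

Evaluated over the integers, $L$ and $U$ in Listing 1 are the endpoints given by interval arithmetic:

$$
\begin{aligned}
\text{for }+:\quad & L=P_{\min}+Q_{\min}, & U&=P_{\max}+Q_{\max};\\
\text{for }-:\quad & L=P_{\min}-Q_{\max}, & U&=P_{\max}-Q_{\min}.
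\end{aligned}
$$

Fix $\star\in\{+,-\}$. Call the exact integer $p\star q$ a *result* whenever $p\in\gamma(P)$ and $q\in\gamma(Q)$. Then $w$, $L$, and $U$ are results, and every result lies in $[L,U]$.

***An example.*** Let $P=\mu001\mu$ and $Q=00001$. The possible sums are $3,4,19,20$, and `tnum_add` returns $\mu0\mu\mu\mu$. The interval $[L,U]=[3,20]$ does not explain why bit 3 is zero, since it contains 8. But position 4 of the operands has no effect on bit 3. Clearing it shrinks the interval to $[3,4]$, which lies inside the block $[0,8)$.

***Key proof technique.*** We apply interval arithmetic separately for each output bit, after clearing the operand positions above that bit.

**Theorem 1. Soundness and optimality of `tnum_add` and `tnum_sub`.** For every $n\ge1$ and all well-formed $n$-trit tnums $P,Q$, the algorithms in Listing 1 return $\alpha(S)$ for addition and subtraction modulo $2^n$, respectively.

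*Proof.* Fix a position $k<n$. The output trit is $\mu$ if $\eta[k]=1$, and is $w[k]$ otherwise. Since $w$ is a result, it suffices to show that bit $k$ varies among the results exactly when $\eta[k]=1$.

*Suppose $\eta[k]=1$.* Then $L[k]\ne U[k]$, or an operand has $\mu$ at position $k$. In the first case, $L$ and $U$ are results that differ at bit $k$. In the second, toggling that operand bit changes a result by $\pm2^k$, which flips its bit $k$.

*Suppose $\eta[k]=0$.* Then $L[k]=U[k]$, and the trits $s=P[k]$ and $t=Q[k]$ are known. Take any result $p\star q$, and clear all positions above $k$ in $P$, $Q$, $p$, and $q$. This preserves $p\in\gamma(P)$ and $q\in\gamma(Q)$. It changes $L$, $U$, and $p\star q$ by multiples of $2^{k+1}$, so it preserves their bits at position $k$.

Now $\gamma(P)\subseteq B_s$ and $\gamma(Q)\subseteq B_t$. Two remainders in $[0,2^k)$ have their sum in $[0,2\cdot2^k)$ and their difference in $(-2^k,2^k)$. Hence all results lie in two adjacent blocks:

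$$B_{s+t}\cup B_{s+t+1}\ \text{ for }+,\qquad B_{s-t-1}\cup B_{s-t}\ \text{ for }-.$$

Adjacent blocks differ at bit $k$, so $L$ and $U$ lie in the same block. Since $L\le p\star q\le U$, that block also contains $p\star q$. Thus $(p\star q)[k]=L[k]$. ∎

***Why two blocks matter.*** Blocks at distance two have the same parity, and for this reason the same rule fails for three operands. For three copies of $00\mu\mu$, the extreme sums are 0 and 9. Both have bit 2 equal to zero, but the sum $3+1+0$ does not.

### B. Soundness of Tnum Multiplication

Listing 2 shows the algorithm that Vishwanathan et al. call `our_mul`, and the earlier kernel algorithm `kern_mul` [1, Listings 4 and 2]. We index the loops by bit position and inline the helper of `kern_mul`. The original loops shift their operands in place and stop when no additions remain, so they make the same calls to `tnum_add`.

```
def our_mul(P, Q):
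  A := (0, 0)
  for i in 0..n-1:
    if P[i] == 1: A := tnum_add(A, (0, Q.m << i))
    if P[i] == μ: A := tnum_add(A, (0, (Q.v | Q.m) << i))
  return tnum_add((P.v * Q.v, 0), A)

def kern_mul(P, Q):
  A := (P.v * Q.v, 0)
  for i in 0..n-1:
    if Q[i] != 0: A := tnum_add(A, (0, P.m << i))
  for i in 0..n-1:
    if P[i] == 1: A := tnum_add(A, (0, Q.m << i))
  return A
```
*Listing 2: Two algorithms for tnum multiplication.*

***Key proof technique.*** Each algorithm adds up a list of well-formed tnums. By Theorem 1, applied at each call, its output covers every sum modulo $2^n$ formed by choosing one member of each tnum in the list. It is enough to write a concrete product as such a sum.

**Theorem 2. Soundness of `our_mul` and `kern_mul`.** For every $n\ge1$, both algorithms in Listing 2 are sound for multiplication modulo $2^n$ on well-formed $n$-trit tnums.

*Proof.* Write $x\preceq m$ when every 1 of the word $x$ is a 1 of $m$. This is equivalent to $x\in\gamma((0,m))$. The relation is preserved by shifting both sides left, and by replacing $x$ with 0.

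Let $p\in\gamma(P)$ and $q\in\gamma(Q)$. Then $p=P.v+a$ and $q=Q.v+b$, where $a\preceq P.m$ and $b\preceq Q.m$. Also $q\preceq (Q.v\mid Q.m)$. We have

$$pq=P.v\cdot Q.v+P.v\cdot b+aq. \tag{1}$$

Expanding one factor in binary gives, modulo $2^n$,

$$P.v\cdot b\equiv\sum_{i:\,P[i]=1}(b\ll i), \tag{2}$$

$$aq\equiv\sum_{i:\,P[i]=\mu}a[i]\,(q\ll i)\equiv\sum_{i:\,Q[i]\ne0}q[i]\,(a\ll i). \tag{3}$$

Both algorithms add $(P.v\cdot Q.v,\,0)$, which covers the first term of (1). Both add the tnums $(0,\,Q.m\ll i)$, which cover the terms of (2). The remaining summands of `our_mul`, namely $(0,\,(Q.v\mid Q.m)\ll i)$, cover the terms of the first sum in (3). The remaining summands of `kern_mul`, namely $(0,\,P.m\ll i)$, cover the terms of the second. Each output therefore covers $pq \bmod 2^n$. ∎

Theorem 10 of [1] is stated for a variant, `our_mul_simplified`. In place of $(P.v\cdot Q.v,\,0)$, it accumulates the tnums $(Q.v\ll i,\,0)$ over the positions with $P[i]=1$. The same proof applies after expanding the first term of (1) as $\sum_{i:\,P[i]=1}(Q.v\ll i)$.

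## IV. Comparison with Prior Proofs

***The original proof.*** For addition, [1] starts from the full adder equations and proves four lemmas. Table I shows what takes their place here.

| Step in [1] | Method in [1] | In Theorem 1 |
|---|---|---|
| Minimum carries (Lemma 2) | Induction with case analysis | $L\le p\star q$ |
| Maximum carries (Lemma 3) | Induction with case analysis | $p\star q\le U$ |
| Locating uncertain carries (Lemma 4) | Four cases | Adjacent blocks differ at bit $k$ |
| Relating carries to the computed mask (Lemma 5) | Boolean calculation | Not needed |
| Subtraction | Subtractor equations and a second development for borrows | Same proof |

*Table I: Proof obligations for addition and subtraction.*

The saving comes from ordering the results themselves. The code compares bits of $L$ and $U$ and never computes a carry sequence. A proof about carries must first establish their properties and then translate those properties back to $L$ and $U$. Theorem 1 needs neither step.

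For multiplication, the separation of values from masks is due to [1]. Performing it once on the concrete operands, in (1), replaces their summation lemma and loop properties. It also shows that the two algorithms correspond to the two binary expansions of $aq$.

***The Rocq proof.*** Edamana et al. [2, §4.6] prove the optimality of addition by exhibiting two sums that differ at each masked position. The case $\eta[k]=1$ above is their argument, and we claim no novelty for it. They describe their soundness proof as "essentially a deep case analysis", supported by constraints on the carries of the algorithm's intermediate additions. The case $\eta[k]=0$ above replaces that analysis. Their proof is machine-checked, whereas ours is not.

## V. Related Work

**Bit-level abstract domains.** Regehr and Duongsaa [5] derived arithmetic operators for a three-valued bit domain. LLVM's known-bits addition [6] computes the two extreme sums and recovers the known carries from them. The multiplication of [2], which is more precise in their experiments, replaced `our_mul` in Linux 6.18. It is proved sound there and is not treated here.

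**Definedness and taint tracking.** The same question arises when unknown bits stand for undefined or tainted data. As we recall them, the precise addition rules of Memcheck [7] and CellIFT [8] also compare extreme sums, and CellIFT justifies its rule through the monotonicity of carries. The detailed comparison in §IV is limited to [1] and [2].

**Arithmetic descriptions of carries.** Reading bits through quotients and remainders is standard. So is the formula $\lfloor(p\bmod2^k+q\bmod2^k)/2^k\rfloor$ for the carry into position $k$, which appears for example in [9]. That formula is a close relative of our argument, since the block index of a truncated sum is $s+t$ plus this carry. Our proof does not need to extract the carry from the index, or to introduce a separate notion of borrow.

## VI. Conclusion

The soundness of the kernel's tnum addition and subtraction reduces, one bit at a time, to interval arithmetic on truncated operands. Together with explicit witnesses for the unknown bits, this proves soundness and optimality for well-formed operands of every bitwidth. One identity then yields the soundness of both `our_mul` and `kern_mul`.

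## References

[1] H. Vishwanathan, M. Shachnai, S. Narayana, and S. Nagarakatte, "Sound, precise, and fast abstract interpretation with tristate numbers," in *Proc. CGO*, 2022. arXiv:2105.05398.

[2] N. Edamana, P. P. Kurur, and U. Cheramangalath, "Improved tristate multiplication with formalization in Rocq," arXiv:2609.39009, 2026.

[3] P. Cousot and R. Cousot, "Abstract interpretation: A unified lattice model for static analysis of programs by construction or approximation of fixpoints," in *Proc. POPL*, 1977.

[4] Linux kernel source, `kernel/bpf/tnum.c`.

[5] J. Regehr and U. Duongsaa, "Deriving abstract transfer functions for analyzing embedded software," in *Proc. LCTES*, 2006.

[6] LLVM source, `llvm/lib/Support/KnownBits.cpp`, function `computeForAddCarry`.

[7] J. Seward and N. Nethercote, "Using Valgrind to detect undefined value errors with bit-precision," in *Proc. USENIX Annual Technical Conference*, 2005.

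[8] F. Solt, B. Gras, and K. Razavi, "CellIFT: Leveraging cells for scalable and precise dynamic information flow tracking in RTL," in *Proc. USENIX Security Symposium*, 2022.

[9] "Digit Expansions," *Archive of Formal Proofs*, theory `Carries`, definition `bin_carry`.
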